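# The decay rates certified by convex and weakly lower semicontinuous Lyapunov pairs for maximally monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite-dimensional criteria of Adly, Hantoute and Théra for Lyapunov pairs of $\dot x\in f(x)-Ax$ concern weakly lower semicontinuous functions, and in particular convex ones. We determine how much decay such functions can certify when $f=0$, the origin is an equilibrium, and the maximally monotone operator $A$ has a domain with nonempty interior. If the trajectories in the unit ball decay uniformly at an exponential rate, or like $t^{-\sigma}$, then a convex pair certifies the rate $1/t$, respectively $t^{-\sigma/(\sigma+2)}$. Both rates are optimal: for suitable everywhere defined bounded operators, no weakly lower semicontinuous pair does better. If the interior assumption is dropped, or a Lipschitz $f$ is allowed, there are globally exponentially stable systems for which such pairs certify no uniform decay. In $\mathbb R^n$, with $f=0$, convex pairs keep the exponent. However, for exponentially stable systems and normalized functions, their worst-case constant deteriorates by a factor of order between $(n/\log n)^{1/10}$ and $n$.

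**Keywords.** Evolution differential inclusions, maximally monotone operator, Lyapunov pair, converse Lyapunov theorem, convex function, weak lower semicontinuity.

**Mathematics Subject Classification.** 37B25, 47J35, 93D30.

## 1 Introduction

Models with unilateral constraints, dry friction or nonlinear diffusion are often written as
$$\dot x(t)\in f(x(t))-Ax(t),\qquad x(0)=y\in\operatorname{cl}(\operatorname{Dom}A),\tag{1}$$
where $A$ is maximally monotone on a real Hilbert space $H$ and $f$ is Lipschitz continuous. The solution, denoted by $S_ty$, is rarely explicit, and its decay is studied by Lyapunov's method. Given $a\ge0$, two lower semicontinuous (lsc) functions $V$ and $W\ge0$ form an *$a$-Lyapunov pair with respect to a set $D$* if
$$e^{at}V(S_ty)+\int_0^tW(S_sy)\,ds\le V(y)\qquad\text{for all }y\in D,\ t\ge0.\tag{2}$$
When $a=0$ we speak of a Lyapunov pair, and when $W=0$ of an ($a$-)Lyapunov function. If $V$ is comparable to $\|\cdot\|^2$, a Lyapunov pair $(V,c\|\cdot\|^p)$ gives exponential decay for $p=2$, and the rate $t^{-1/(p-2)}$ for $p>2$.

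Convex Lyapunov functions have been part of this theory since the work of Brézis [7] and Pazy [16]. General lsc pairs were characterized by Kocan and Soravia [12] through viscosity solutions, and by Cârjă and Motreanu [8] through contingent derivatives. Bothe [6] treats the nonautonomous case.

Converse theorems describe the reach of the method. For exponentially stable linear semigroups, Datko [10] obtains a quadratic, hence convex, Lyapunov function. In finite dimension, differentiable ones are constructed in [9] for differential inclusions and in [17] for complementarity systems, and rates for differential equations are characterized in [11]. These nonlinear constructions do not provide convexity. For switched linear systems, Ahmadi and Jungers [5] show that convexity can raise the degree of a polynomial Lyapunov function arbitrarily.

Our question comes from the papers of Adly, Hantoute and Théra [3, 4], whose criteria use only the data $A$ and $f$. The infinite-dimensional results of [4] assume that $\operatorname{Dom}A$ has nonempty interior and that $V$ is weakly lsc, and the weight $e^{at}$ is meant for exponential stability. Adly, Hantoute and Nguyen [1] later gave criteria without weak lower semicontinuity; see also [2]. These works test a given candidate. We ask which decay rates *some* weakly lsc candidate can certify, since this limits every criterion for that class.

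Let $f=0$, let the origin be an equilibrium, and let $p\ge2$. Suppose that some lsc function comparable to $\|\cdot\|^2$ forms a Lyapunov pair with $c\|\cdot\|^p$ on the unit ball. The answer is that **the exponent $p$ must in general be replaced by $2p-1$**.

- If $\operatorname{Int}(\operatorname{Dom}A)\neq\emptyset$, there is a convex $V$, comparable to $\|\cdot\|^2$, which forms a pair with $c'\|\cdot\|^{2p-1}$ (Theorem 3.1).
- For every $p\ge2$, there is an everywhere defined bounded operator for which no weakly lsc function improves this exponent (Theorem 4.1). In particular, an exponentially stable system may have no weakly lsc certificate better than $1/t$.
- If the interior assumption or the assumption $f=0$ is removed, exponential stability guarantees no exponent at all (Propositions 4.1 and 4.2).
- In $\mathbb R^n$, convex functions keep the exponent $p$ and lose at most a factor of order $n$ in the constant. For $p=2$, a loss of order $(n/\log n)^{1/10}$ does occur (Theorems 5.1 and 5.2). We do not determine the exact power of $n$.

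The proofs of the first two results also give the optimal exponent, $(1+\beta)p-1$, for functions with $\beta$-Hölder gradient. We know of no earlier convex converse theorem for general maximally monotone operators, and of no earlier lower bounds of this kind.

Several ingredients are borrowed. The positive results use the regularization of Lasry and Lions [13] and the exponential smoothing of a minimum (see [15]). As in [9], smoothness is obtained from robustness to perturbations of the state. The examples use a quadratic form with a cross term, familiar from hypocoercivity [18]. Their mechanism resembles the quantum Zeno effect [14], with weak limits in the role of measurements.

Section 2 collects the tools. Section 3 constructs convex pairs, Section 4 contains the infinite-dimensional examples, and Section 5 deals with finite dimension.

## 2 Notation and main tools

The zero vector is $\theta$. We write $\overline B_r$ for the closed ball with center $\theta$ and radius $r$, and
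$$\overline B:=\overline B_1,\qquad C_r:=\operatorname{cl}(\operatorname{Dom}A)\cap\overline B_r,\qquad \Gamma_r:=\{x\in H\mid r/2\le\|x\|\le r\}.$$
The element of least norm of $Ax$ is $A^\circ x$, and $\mathrm N_{\overline B}$ is the normal cone operator of $\overline B$. Except in Proposition 4.2, we assume that
$$f=0\quad\text{and}\quad\theta\in A\theta .$$
Then each $S_t$ is nonexpansive and $t\mapsto\|S_ty\|$ is nonincreasing.

We use the following classical facts. The first four can be found in [7], and for the last one see [13].

**(T1)** The map $t\mapsto S_ty$ is $L$-Lipschitz if and only if $y\in\operatorname{Dom}A$ and $\|A^\circ y\|\le L$. In that case it stays in $\operatorname{Dom}A$ and has right derivative $-A^\circ S_ty$ at every $t\geq0$.

**(T2)** (Kōmura, Crandall–Pazy.) Every strongly continuous semigroup of nonexpansive maps on a closed convex set $C$ is generated by a maximally monotone operator whose domain is dense in $C$.

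**(T3)** A maximally monotone operator is locally bounded on the interior of its domain, and is surjective if its domain is bounded. The sum of two such operators is maximally monotone if the domain of one meets the interior of the domain of the other.

**(T4)** (Chernoff's estimate.) If $\Theta:H\to H$ is nonexpansive and $A=\lambda(I-\Theta)$ with $\lambda>0$, then $\|S_{i/\lambda}y-\Theta^iy\|\le\sqrt i\,\|y-\Theta y\|$ for all $i\in\mathbb N$.

**(T5)** If $G:H\to\mathbb R$ is continuous and both functions $\frac L2\|\cdot\|^2\pm G$ are convex, then $G$ is differentiable with $L$-Lipschitz gradient.

We also need an elementary criterion. Let $V$ be of class $C^1$ and Lipschitz on $\overline B$, let $W\ge0$ be continuous, and suppose that
$$\langle\nabla V(x),A^\circ x\rangle\ge W(x)\qquad\text{for all }x\in\operatorname{Dom}A\cap\overline B.\tag{3}$$
Then $(V,W)$ is a Lyapunov pair with respect to $C_1$. Indeed, (T1) and the chain rule give (2) on $\operatorname{Dom}A\cap\overline B$. This set is dense in $C_1$, because the resolvents of $A$ preserve $\overline B$.

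**Definition 2.1.** Let $p\ge2$. We say that $A$ is *stable of order $p$*, with constant $K>0$, if
$$\|S_ty\|\le r/2\qquad\text{whenever }0<r\le1,\ y\in C_r,\ t\ge Kr^{2-p}.$$

By iteration, order $2$ means that $\|S_ty\|\le c_1e^{-c_2t}\|y\|$ on $C_1$ for some $c_1,c_2>0$. Order $p>2$ means that $\sup_{y\in C_1}\|S_ty\|=O(t^{-1/(p-2)})$. Arbitrary lsc pairs detect the order exactly.

**Lemma 2.1.** *The operator $A$ is stable of order $p$ if and only if there are $c,K'>0$ and an lsc function $U$, with $\|\cdot\|^2\le U\le K'\|\cdot\|^2$ on $C_1$, such that $(U,c\|\cdot\|^p)$ is a Lyapunov pair with respect to $C_1$.*

*Proof.* Assume stability. For $y\in C_1$ and $r=\|y\|>0$, successive halvings give
$$\int_0^\infty\|S_ty\|^p\,dt\le\sum_{j\ge0}K(2^{-j}r)^{2-p}(2^{-j}r)^p=\tfrac43Kr^2 .$$
Take $U(y):=\|y\|^2+\int_0^\infty\|S_ty\|^pdt$ on $C_1$ and $U:=+\infty$ elsewhere. This function is lsc by Fatou's lemma, and (2) holds with $c=1$. Conversely, (2) gives $ct\|S_ty\|^p\le K'r^2$ on $C_r$, which is stability of order $p$. △

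## 3 Convex Lyapunov pairs when the domain of $A$ has nonempty interior

In this section $A$ is stable of order $p\ge2$ with constant $K$. For $0<r\le1$ we set
$$D_r:=\operatorname{Dom}A\cap\overline B_{\min\{128r,1\}},\qquad T_r:=7Kr^{2-p},\qquad \omega_r(x):=(r^2+\|x\|^2)^{1/2}.$$
The set $D_r$ is invariant and contains $\theta$. At most seven halvings show that
$$S_tD_r\subset\overline B_r\qquad\text{for }t\ge T_r.\tag{4}$$
The function $\omega_r$ is $1$-Lipschitz, and $0\le\nabla^2\omega_r\le r^{-1}I$. We work at one scale at a time.

**Definition 3.1.** Let $\Lambda\ge1$. An *$(r,\Lambda)$-block* is a differentiable function $\Psi:H\to\mathbb R$ such that

(B1) $0\le\Psi(x)\le\|x\|+4r$ for all $x\in H$;

(B2) $\Psi$ is $2$-Lipschitz and $\nabla\Psi$ is $(\Lambda/r)$-Lipschitz;

(B3) $\langle\nabla\Psi(x),A^\circ x\rangle\ge(\|x\|-7r)/T_r$ for all $x\in D_r$.

**Proposition 3.1.** *Suppose that an $(r,\Lambda_r)$-block exists for every $r\in\{1,\frac12,\frac14,\dots\}$. Then there is a convex function $V$ with $3$-Lipschitz gradient such that $\|\cdot\|^2\le V\le2\|\cdot\|^2$ on $H$ and, for each such $r$,*
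$$\langle\nabla V(x),A^\circ x\rangle\ge\frac{c_0\,r^p}{K\Lambda_r}\qquad\text{if }x\in\operatorname{Dom}A\cap\overline B\text{ and }20r\le\|x\|\le40r.$$
*Here $c_0>0$ is an absolute constant.*

*Proof.* Fix a smooth nondecreasing function $\chi$ which vanishes on $(-\infty,19]$, has derivative $1$ on $[20,85]$, and is constant on $[128,\infty)$. For the block $\Psi_r$, put
$$\Phi_r:=\Psi_r+\omega_r,\qquad V_r:=r^2\chi(\Phi_r/r).$$
We have $\|x\|\le\Phi_r(x)\le2\|x\|+5r$. Hence $V_r=0$ on $\overline B_{7r}$, and $\nabla V_r=r\chi'(\Phi_r/r)\nabla\Phi_r$ vanishes unless $7r<\|x\|<128r$. By (B2), there is an absolute constant $\kappa$ with
$$0\le V_r\le\kappa r^2,\qquad\|\nabla V_r\|\le\kappa r,\qquad\operatorname{Lip}(\nabla V_r)\le\kappa\Lambda_r.\tag{5}$$

Let $x\in\operatorname{Dom}A\cap\overline B$. Since $\langle x,A^\circ x\rangle\ge0$, condition (B3) also holds for $\Phi_r$. Therefore $\langle\nabla V_r(x),A^\circ x\rangle\ge0$, and
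$$\langle\nabla V_r(x),A^\circ x\rangle\ge13r^2/T_r\ge r^p/K\qquad\text{if }20r\le\|x\|\le40r.\tag{6}$$

Define
$$V:=\|\cdot\|^2+\frac1{10\kappa}\sum_r\frac{V_r}{\Lambda_r}.$$
By (5), the series and the series of gradients converge uniformly. At each point at most five of the gradients are nonzero, so the second term of $V$ has a $1$-Lipschitz gradient. This term is nonnegative and vanishes at $\theta$ together with its gradient. This gives the convexity of $V$ and the stated bounds. The last assertion follows from (6), with $c_0=1/(10\kappa)$. △

The interior assumption enters only through the following form of a classical bound on the length of trajectories [7].

**Lemma 3.1.** *Assume that $\operatorname{Int}(\operatorname{Dom}A)\ne\emptyset$. There are $M\ge1$ and a function $\ell:H\to[0,M]$, with $\ell$ and $\nabla\ell$ both $M$-Lipschitz, such that every trajectory $x(\cdot)$ starting in $\operatorname{Dom}A\cap\overline B$ satisfies*
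$$\ell(x(h))+\int_0^h\|\dot x(s)\|\,ds\le\ell(x(0))+Mh\qquad\text{for all }h\ge0.$$

*Proof.* By (T3), $A$ is defined and bounded by some $M_0$ on a ball $z_0+\overline B_\rho$. Let $v\in Ax$. Monotonicity between $x$ and $z_0+\rho v/\|v\|$ gives
$$\rho\|v\|\le\langle v,x-z_0\rangle+M_0(\|x-z_0\|+\rho),$$
and this is trivial if $v=\theta$. Take $\ell(x):=\psi(\|x-z_0\|^2)$, where $\psi:[0,\infty)\to[0,\infty)$ is smooth, has compact support, and equals $s/(2\rho)$ on $[0,(1+\|z_0\|)^2]$. Along the trajectory,
$$\tfrac d{dt}\ell(x(t))\le-\|\dot x(t)\|+M_0(1+\|z_0\|+\rho)/\rho\qquad\text{a.e.}$$
It remains to choose $M$ large enough. △

**Proposition 3.2.** *Assume that $\operatorname{Int}(\operatorname{Dom}A)\ne\emptyset$. For every $r\in(0,1]$ there is an $(r,\Lambda_r)$-block with $\Lambda_r=3M(1+7K)r^{1-p}$.*

*Proof.* Write $D,T,\omega$ for $D_r,T_r,\omega_r$, and put
$$\varepsilon:=\frac r{M(1+T)},\qquad\mu:=\frac{\varepsilon r}2 .$$
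Then $\varepsilon\le1$, $\varepsilon M\le r$ and $\varepsilon MT\le r$. Define
$$g(t,x):=\inf_{z\in D}\{\omega(x-S_tz)+\varepsilon\ell(S_tz)\},\qquad G(x):=\frac1T\int_0^Tg(t,x)\,dt,$$
$$G^\mu(x):=\sup_{y\in H}\Big\{G(x+y)-\frac{\|y\|^2}{2\mu}\Big\},\qquad\Psi:=G^\mu+\varepsilon\ell .$$
The function $g$ is upper semicontinuous, hence measurable, in $t$, and it is $1$-Lipschitz in $x$. Thus $G$ and $G^\mu$ are $1$-Lipschitz, $G\le G^\mu\le G+\mu/2$, and the supremum may be restricted to $\|y\|\le2\mu=\varepsilon r$. The choice $z=\theta$ gives $0\le g(t,x)\le\|x\|+2r$, and (B1) follows.

To prove (B2) we argue as in [13]. The function $G^\mu+\|\cdot\|^2/(2\mu)$ is convex, being a supremum of affine functions. The function $G-\|\cdot\|^2/(2r)$ is concave, because infima and averages preserve concavity. Moreover, the quadratic form
$$(w,x)\mapsto\frac{\|w\|^2}{2r}-\frac{\|w-x\|^2}{2\mu}-\frac{\|x\|^2}{2(r-\mu)}$$
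is nonpositive, hence concave. Add $G(w)-\|w\|^2/(2r)$ to it and take the supremum over $w$. This shows that $G^\mu-\|\cdot\|^2/(2(r-\mu))$ is concave. Since $r-\mu\ge\mu$, (T5) gives
$$\operatorname{Lip}(\nabla\Psi)\le\frac1\mu+\varepsilon M\le\frac3{\varepsilon r}\le\frac{\Lambda_r}r .$$
Also $\operatorname{Lip}(\Psi)\le1+\varepsilon M\le2$.

It remains to prove (B3). Let $x,z\in D$, $t\ge0$ and $\|y\|\le\varepsilon r$. Put $x(h):=S_hx$ and $z(h):=S_{t+h}z$. Monotonicity and $\omega\ge r$ give
$$\frac d{dh}\,\omega\big(x(h)+y-z(h)\big)\le\varepsilon\big(\|\dot x(h)\|+\|\dot z(h)\|\big)\qquad\text{a.e.}$$
We integrate, apply Lemma 3.1 to both trajectories, and take the infimum over $z$. This yields
$$g(t+h,S_hx+y)+\varepsilon\ell(S_hx)\le g(t,x+y)+\varepsilon\ell(x)+2rh/T.\tag{7}$$
For $0\le t\le h$, the choice $z=S_{h-t}x$ shows that $g(t,S_hx+y)\le3r$. For $t\ge T$, (4) shows that $g(t,S_hx+y)\ge\|S_hx\|-2r$. Therefore
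$$\int_h^{T+h}g(t,S_hx+y)\,dt\ge T\,G(S_hx+y)+h(\|S_hx\|-5r).$$
Now average (7) over $t\in[0,T]$, subtract $\|y\|^2/(2\mu)$, and take the supremum over $\|y\|\le\varepsilon r$. We obtain
$$\Psi(S_hx)\le\Psi(x)-\frac hT(\|S_hx\|-7r).$$
Dividing by $h$ and letting $h\downarrow0$ gives (B3), by (T1). △

We can now state the converse theorem.

**Theorem 3.1.** *Assume that $\operatorname{Int}(\operatorname{Dom}A)\ne\emptyset$ and that $A$ is stable of order $p\ge2$. Then there are $c>0$ and a convex function $V:H\to\mathbb R$, with Lipschitz gradient and $\|\cdot\|^2\le V\le2\|\cdot\|^2$, such that*
$$\big(V,\ c\|\cdot\|^{2p-1}\big)$$
*satisfies (3) and is a Lyapunov pair with respect to $C_1$.*

*Proof.* Combine Propositions 3.1 and 3.2. Every nonzero $x\in\overline B$ satisfies $20r\le\|x\|\le40r$ for some dyadic $r\leq1$, and $r^p/\Lambda_r$ is a constant multiple of $r^{2p-1}$. △

This pair certifies the rate $t^{-1/(2p-3)}$. That is $1/t$ when $p=2$, and $t^{-\sigma/(\sigma+2)}$ when $p=2+1/\sigma$.

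**Corollary 3.1.** *Under the same assumptions, let $0<\beta\le1$. There are $c>0$ and a function $V$ with $\beta$-Hölder gradient, comparable to $\|\cdot\|^{1+\beta p}$ on $\overline B$, such that $(V,c\|\cdot\|^{(1+\beta)p-1})$ is a Lyapunov pair with respect to $C_1$. In particular, $\beta=1/p$ recovers the exponent $p$.*

*Proof.* Take $V:=\sum_rr^{\beta p-1}V_r$. By (5), the gradient of the term of index $r$ has norm $O(r^{\beta p})$ and Lipschitz constant $O(r^{\beta p-p})$. Its $\beta$-Hölder constant is therefore bounded independently of $r$. As before, at most five gradients are nonzero at each point, so $\nabla V$ is $\beta$-Hölder.

The size of $V$ follows from (5), from $V_r=0$ on $\overline B_{7r}$, and from $V_r(x)\ge r^2$ for $\|x\|\ge21r$. Finally, (6) gives (3). △

**Remark 3.1.** There is no loss in the two classical cases. If $A$ is linear, the function $U$ constructed in Lemma 2.1 is convex. If $A=\partial\varphi$, let $x\in\operatorname{Dom}A\cap\overline B$ be nonzero and $T=K\|x\|^{2-p}$. The energy identity gives
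$$\|x\|^2/4\le\|x-S_Tx\|^2\le T(\varphi(x)-\varphi(\theta))\le T\langle A^\circ x,x\rangle,$$
so $V=\|\cdot\|^2$ already has the exponent $p$.

## 4 Limitations of weakly lower semicontinuous Lyapunov pairs

We begin with a discrete system. Let $E$ be a Hilbert space, let $Q:E\to E$ be nonexpansive with $Q\theta=\theta$, and let $0<\delta\le1$. Denote by $R_\delta$ the time-$\delta$ map of the linear system
$$\dot u=-w,\qquad\dot w=u-w\tag{8}$$
on $E\times E$. Define
$$F:=(Q\times I)\circ R_\delta\circ(I\times Q).$$

**Lemma 4.1.** *The map $F$ is nonexpansive, and*
$$\|F^i\zeta\|\le\sqrt3\,e^{-i\delta/2}\|\zeta\|\qquad\text{for all }\zeta\in E\times E,\ i\ge0.\tag{9}$$
*Moreover, there are numbers $\alpha\in[1-\delta^2/2,1]$ and $\gamma\in[-\delta,\delta]$ such that*
$$F(u,\theta)=(Q(\alpha u),\gamma u)\qquad\text{for all }u\in E.\tag{10}$$

*Proof.* Along (8), the derivative of $\|u\|^2+\|w\|^2$ is $-2\|w\|^2$. So $R_\delta$ and $F$ are nonexpansive. Put
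$$P(u,w):=\|u\|^2+\|w\|^2+\|u-w\|^2 .$$
Then $\|\zeta\|^2\le P(\zeta)\le3\|\zeta\|^2$, and a direct computation gives $\dot P=-P$ along (8). The map $Q\times Q$ increases none of the three terms of $P$. Hence (9) follows from the identity
$$F^i=(Q\times I)\,R_\delta\,[(Q\times Q)R_\delta]^{i-1}(I\times Q),\qquad i\ge1.$$

Let $(\alpha,\gamma)$ be the value at time $\delta$ of the scalar solution of (8) starting at $(1,0)$. Then (10) holds and $\alpha\le1$. The derivative of this solution solves (8) and starts at $(0,1)$, so it has norm at most $1$. Thus $|w(t)|\le t$, which gives $|\gamma|\le\delta$ and $\alpha=1-\int_0^\delta w\ge1-\delta^2/2$. △

By (9), true orbits decay within about $\delta^{-1}$ steps. We shall choose $Q$ so that the second component in (10) can be erased by a weak limit after every step. The resulting chains survive for about $\delta^{-2}$ steps.

**Theorem 4.1.** *Let $p\ge2$. There is a maximally monotone operator $A$ on a separable Hilbert space $H$, with $\operatorname{Dom}A=H$ and range in $\overline B$, which is stable of order $p$ and has the following properties.*

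*(i) Let $r=2^{-k}$ with $k\ge1$, and let $a\ge0$. If $V:H\to[0,+\infty]$ is weakly lsc and $(V,W)$ is an $a$-Lyapunov pair with respect to $\overline B_r$, then*
$$\exp(ar^{3-2p})\inf_{\Gamma_r}V+r^{3-2p}\inf_{\Gamma_r}W\le\sup_{\overline B_r}V.\tag{11}$$

*(ii) Let $(Z_t)_{t\ge0}$ be weakly closed sets such that $Z_0\supset\overline B_\rho$ for some $\rho>0$, and $S_hZ_t\subset Z_{t+h}$ for all $t,h\ge0$. Then, for all large $t$,*
$$\sup_{x\in Z_t}\|x\|\ge\tfrac14\,t^{-1/(2p-3)}.$$

*(iii) Let $0<\beta\le1$ and $c,q>0$. If $V$ has a $\beta$-Hölder gradient near $\theta$, and $(V,c\|\cdot\|^q)$ is a Lyapunov pair with respect to a neighborhood of $\theta$, then $q\ge(1+\beta)p-1$.*

*Proof.* **Step 1: continuous time.** Let $E=\ell^2(\mathbb N)$, with its usual basis $(e_j)$. Choose $\nu:\mathbb N\to\mathbb N$ such that every set $\nu^{-1}(l)$ is infinite, and put
$$(Qu)_l:=\Big(\sum_{\nu(j)=l}u_j^2\Big)^{1/2}.$$
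The triangle inequality on each fiber shows that $Q$ is nonexpansive. We have $Qe_j=e_{\nu(j)}$, and both $Q$ and $F$ are positively homogeneous.

Let $X:=L^2(0,\pi;E\times E)$. Extend each $x\in X$ to a function $\bar x$ on $(0,\infty)$ by the rule $\bar x(s+\pi)=F(\bar x(s))$, and set
$$\Sigma^\delta_tx:=\bar x(t+\cdot)|_{(0,\pi)}.$$
This is a semigroup. It is strongly continuous because translations are continuous in $L^2_{\rm loc}$. Each $s\in(0,\pi)$ has exactly one translate $s+i\pi$ in $[t,t+\pi)$, and its index satisfies $i>t/\pi-1$. By Lemma 4.1, $\Sigma_t^\delta$ is therefore nonexpansive, and
$$\|\Sigma^\delta_tx\|\le3e^{-\delta t/(2\pi)}\|x\|.\tag{12}$$

For $\zeta\in E\times E$, let $[\zeta]\in X$ be the function $s\mapsto\sqrt{2/\pi}\,(\sin s)\,\zeta$. The map $\zeta\mapsto[\zeta]$ is a linear isometry. The extension of $[\zeta]$ is $\sqrt{2/\pi}\,|\sin s|\,F^{\lfloor s/\pi\rfloor}\zeta$. This function is Lipschitz, and its derivative has norm at most $\sqrt{2/\pi}\,|\cos s|\,\|\zeta\|$. Hence
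$$\Sigma^\delta_\pi[\zeta]=[F\zeta],\qquad t\mapsto\Sigma_t^\delta[\zeta]\ \text{ is $\|\zeta\|$-Lipschitz}.\tag{13}$$

**Step 2: the operator.** Let $H$ be the Hilbert sum of copies of $X$ indexed by $k\ge1$. Put
$$r_k:=2^{-k},\qquad\delta_k:=r_k^{p-1},\qquad(\hat S_tx)_k:=\Sigma^{\delta_k}_{t/r_k}x_k .$$
Then $\hat S$ is a semigroup of nonexpansive maps, strongly continuous by dominated convergence. By (12),
$$\|(\hat S_tx)_k\|\le3\exp\big(-r_k^{p-2}t/(2\pi)\big)\|x_k\|.\tag{14}$$
The closed convex set $\hat C:=\{x\mid\|x_k\|\le r_k\text{ for all }k\}$ is invariant. Let $\hat A$ be the operator associated by (T2) with the restriction of $\hat S$ to $\hat C$. Then $\theta\in\hat A\theta$. Define
$$A:=(\hat A^{-1}+\mathrm N_{\overline B})^{-1},\qquad\mathcal D:=\{z\in\operatorname{Dom}\hat A\mid\|\hat A^\circ z\|\le1\}.$$
By (T3), $A$ is maximally monotone, is everywhere defined, and has range in $\overline B$.

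Explicitly, $v\in Ax$ means that $x=z+\lambda v$, where $v\in\hat Az\cap\overline B$, $\lambda\ge0$, and $\lambda=0$ if $\|v\|<1$. In that case $z\in\mathcal D$ and $\langle v,z\rangle\ge0$, so
$$\langle v,x\rangle\ge\lambda\|v\|^2=\|x-z\|\ge d(x,\mathcal D).\tag{15}$$
Moreover, $\hat Az\cap\overline B\subset Az$ for every $z$. By (T1) and uniqueness of solutions, the semigroup $S$ of $A$ satisfies
$$S_tz=\hat S_tz\qquad\text{for all }z\in\mathcal D,\ t\ge0.\tag{16}$$

**Step 3: stability.** Let $\|y\|\le r\le1$. By (15), $\int_0^\infty d(S_ty,\mathcal D)\,dt\le r^2/2$. So there are $t_0\le8r$ and $z\in\mathcal D$ with $\|S_{t_0}y-z\|\le r/8$. In particular, $\|z\|\le2r$.

Put $t_1:=2\pi(\log48)(r/8)^{2-p}$. Since $\hat S_{t_1}z\in\hat C$, its components with $r_k\le r/8$ have total norm at most $r/4$. By (14), the other components have total norm at most $6r/48=r/8$. Then (16) gives $\|S_{t_0+t_1}y\|\le r/2$. The time $t_0+t_1$ is at most a constant multiple of $r^{2-p}$, so $A$ is stable of order $p$.

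**Step 4: chains of weak limits.** Fix $k$ and write
$$r=r_k,\qquad\delta=\delta_k,\qquad\tau:=\pi r,\qquad m:=\lfloor\delta^{-2}\rfloor .$$
With $\alpha,\gamma$ as in Lemma 4.1, we have $\alpha^m\ge1-m\delta^2/2\ge1/2$. Also $m\tau\ge r^{3-2p}$.

For $0\le i\le m$ and $j\in\mathbb N$, consider the following elements of the $k$th summand of $H$:
$$\xi_{i,j}:=r\alpha^i[(e_j,\theta)],\qquad\eta_{i,j}:=r\alpha^i\gamma\,[(\theta,e_j)].$$
We have $\xi_{i,j}\in\hat C\cap\Gamma_r$. By (13), the $\hat S$-trajectory of $\xi_{i,j}$ is $1$-Lipschitz, so $\xi_{i,j}\in\mathcal D$. Now (10), (13) and (16) give, for $i<m$,
$$S_\tau\xi_{i,j}=\xi_{i+1,\nu(j)}+\eta_{i,j},\qquad\|\eta_{i,j}\|\le r^p.\tag{17}$$
The two summands are orthogonal, so $S_t\xi_{i,j}\in\Gamma_r$ for $0\le t\le\tau$. Since $\eta_{i,j}\rightharpoonup\theta$ as $j\to\infty$, we have for every $l$
$$S_\tau\xi_{i,j}\rightharpoonup\xi_{i+1,l}\qquad\text{as }j\to\infty\text{ in }\nu^{-1}(l).\tag{18}$$

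**Step 5: proof of (i) and (ii).** For (i), we may assume that $V$ is bounded on $\overline B_r$. Put $v_i:=\sup_jV(\xi_{i,j})$. By (2), (18) and weak lower semicontinuity,
$$e^{a\tau}v_{i+1}+\tau\inf_{\Gamma_r}W\le v_i\qquad(0\le i<m).$$
Iteration gives $e^{am\tau}v_m+m\tau\inf_{\Gamma_r}W\le v_0$, and (11) follows.

For (ii), let $t$ be large and choose $k$ with $\frac12t^{-1/(2p-3)}<r\le t^{-1/(2p-3)}$. Then $r\le\rho$ and $t\le m\tau$. By (18) and induction, $\xi_{i,j}\in Z_{i\tau}$ for all $i\le m$ and all $j$. Write $t=i\tau+h$ with $i<m$ and $0\le h\le\tau$. Then $S_h\xi_{i,1}\in Z_t\cap\Gamma_r$, which proves (ii).

**Step 6: proof of (iii).** Trajectories in $\overline B$ converge to $\theta$, so $\theta$ is a local minimizer of $V$. Normalize $V(\theta)=0$, and let $L$ be the Hölder constant of $\nabla V$. For small $r$ we have $0\le V\le Lr^{1+\beta}$ on $\overline B_r$. By (17), if $\nu(j)=l$, then
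$$V(S_\tau\xi_{i,j})\ge V(\xi_{i+1,l})+\langle\nabla V(\xi_{i+1,l}),\eta_{i,j}\rangle-Lr^{(1+\beta)p}.$$
Letting $j\to\infty$ in $\nu^{-1}(l)$ gives $v_{i+1}+\tau c(r/2)^q\le v_i+Lr^{(1+\beta)p}$. Summing over $i<m$ and dividing by $m\tau$, we get
$$c(r/2)^q\le Lr^{2p-2+\beta}+Lr^{(1+\beta)p-1}\le2Lr^{(1+\beta)p-1}.$$
The last inequality holds because $(p-1)(1-\beta)\ge0$. Letting $k\to\infty$ proves (iii). △

**Corollary 4.1.** *Let $A$ be as in Theorem 4.1. Let $V\ge0$ be weakly lsc and bounded near $\theta$, and let $(V,W)$ be an $a$-Lyapunov pair with respect to a neighborhood of $\theta$.*

*(a) If $V\le c_1\|\cdot\|^{b}$ and $W\ge c_2\|\cdot\|^q$ near $\theta$, with $b,q,c_1,c_2>0$, then $q-b\ge2p-3$. In particular, the exponent $2p-1$ in Theorem 3.1 is optimal, even among all weakly lsc functions.*

*(b) If $a>0$, then $V$ has no lower bound $c\|\cdot\|^b$ near $\theta$ with $b,c>0$. This applies also to $p=2$, where the system is exponentially stable on $\overline B$.*

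*Proof.* Let $k\to\infty$ in (11). △

**Remark 4.1.** Part (ii) of Theorem 4.1 shows that the obstruction does not depend on power-type bounds. A scalar comparison argument for a weakly lsc function $V$ confines the trajectories to sets $Z_t=\{x\in\overline B\mid V(x)\le\psi(t)\}$ with $S_hZ_t\subset Z_{t+h}$. If $Z_0$ is a neighborhood of $\theta$, these sets cannot shrink faster than $t^{-1/(2p-3)}$.

We next show that the interior assumption cannot be removed from Theorem 3.1.

**Proposition 4.1.** *There is a densely defined maximally monotone operator on a separable Hilbert space such that $\|S_ty\|\le3e^{-t/(2\pi)}\|y\|$ for all $y$ and $t$, and such that the following holds for every $\rho>0$. If $V\ge0$ is weakly lsc and bounded on $\overline B_\rho$, and $(V,W)$ is an $a$-Lyapunov pair with respect to $\overline B_\rho$, then*
$$\inf_{\Gamma_\rho}W=0\qquad\text{and}\qquad a\inf_{\Gamma_\rho}V=0.$$

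*Proof.* Take $p=2$ and apply (T2) to $\hat S$ on the whole space $H$. The decay estimate follows from (14). Steps 4 and 5 apply directly to $\hat S$ with $\xi_{i,j}:=\rho\alpha^i[(e_j,\theta)]$ and $\tau=\pi r_k$, since membership in $\mathcal D$ is no longer needed. They give
$$e^{a/r_k}\inf_{\Gamma_\rho}V+r_k^{-1}\inf_{\Gamma_\rho}W\le\sup_{\overline B_\rho}V$$
for every $k$. Let $k\to\infty$. △

The assumption $f=0$ cannot be removed either, even when $A=0$.

**Proposition 4.2.** *There is a Lipschitz map $f:\ell^2\to\ell^2$ for which $\theta$ is a globally exponentially stable equilibrium of $\dot x=f(x)$, with the following property. Every weakly lsc Lyapunov function with respect to a ball $\overline B_\rho$ that is finite and continuous at $\theta$ is constant on $\overline B_\rho$.*

*Proof.* Choose $y_j\in\overline B_{1/2}\cap\operatorname{span}\{e_i\mid i<j\}$ so that every point of $\overline B_{1/2}$ is a cluster point of $(y_j)$. Put $u_j:=y_j+(1-\|y_j\|^2)^{1/2}e_j$. These are unit vectors with $\langle u_i,u_j\rangle\le1/2$ for $i\ne j$. Hence the spherical caps $\{u\mid\|u\|=1,\ \langle u,u_j\rangle\ge0.9\}$ are uniformly separated.

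Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,0.9]$, $\psi'>0$ on $(0.9,1]$ and $\psi(1)=1$. On the unit sphere put $h(u):=\sum_j\psi(\langle u,u_j\rangle)$. Then $0\le h\le1$, and the spherical gradient $\nabla h$ is bounded and Lipschitz. For $\varepsilon>0$, define
$$f(\varrho u):=\varrho\big[\nabla h(u)+(4\|\nabla h(u)\|^2-\varepsilon)u\big],\qquad\varrho\ge0,\ \|u\|=1.$$
This map is Lipschitz and positively homogeneous. Nonzero solutions satisfy
$$\dot u=\nabla h(u),\qquad\varrho(t)=\varrho(0)\exp\big(4h(u(t))-4h(u(0))-\varepsilon t\big),$$
so $\|S_ty\|\le e^{4-\varepsilon t}\|y\|$.

Let $\dot c=\psi'(c)(1-c^2)$, where $c(0)\in(0.9,1)$ satisfies $\psi(c(0))=1/4$. Then $c(t)\to1$. The solution starting at $x_j:=c(0)u_j+(1-c(0)^2)^{1/2}e_{j+1}$ is
$$S_tx_j=e^{4\psi(c(t))-1-\varepsilon t}\big(c(t)u_j+(1-c(t)^2)^{1/2}e_{j+1}\big).$$
Since $e^3>4$, we can fix $t_0$ large and then $\varepsilon$ small so that $\lambda:=c(t_0)e^{4\psi(c(t_0))-1-\varepsilon t_0}\ge4$. If $y_j\to y$ along a subsequence, then $S_{t_0}x_j\rightharpoonup\lambda y$ along it. Thus every point of $\overline B_2$ is a weak limit of points of $S_{t_0}\overline B$.

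Let $V$ be as in the statement. By homogeneity, $\sup_{\overline B_{2r}}V\le\sup_{\overline B_r}V$ for $r\le\rho$. Iterating and using continuity at $\theta$, we get $V\le V(\theta)$ on $\overline B_\rho$. The reverse inequality holds because $S_ty\to\theta$. △

## 5 Finite-dimensional convex Lyapunov pairs

In $\mathbb R^n$ weak lower semicontinuity is no restriction, but convexity still is. We first show that convexity no longer changes the exponent. No interior assumption is needed here.

**Theorem 5.1.** *Let $A$ be maximally monotone on $\mathbb R^n$ and stable of order $p\ge2$ with constant $K$. There is a convex function $V$, with Lipschitz gradient and $\|\cdot\|^2\le V\le2\|\cdot\|^2$, such that*
$$\Big(V,\ \frac{c_p}{nK}\|\cdot\|^p\Big)$$
*is a Lyapunov pair with respect to $C_1$. The constant $c_p>0$ depends only on $p$.*

*Proof.* By Proposition 3.1 and (3), it suffices to construct an $(r,6n)$-block for each $r\in(0,1]$. Let $Z$ be a maximal $r$-separated subset of $D_r$ containing $\theta$. Comparing volumes gives $|Z|\le257^n\le e^{6n}$. With $\eta:=r/(6n)$ and $T:=T_r$, put
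$$g(t,x):=-\eta\log\Big(\frac1{|Z|}\sum_{z\in Z}e^{-\omega_r(x-S_tz)/\eta}\Big),\qquad\Psi(x):=\frac1T\int_0^Tg(t,x)\,dt.$$
The function $g$ is continuous and satisfies
$$0\le g(t,x)-\min_{z\in Z}\omega_r(x-S_tz)\le r.$$
This gives (B1). It also gives $g(0,x)\le3r$ on $D_r$ and, by (4), $g(T,x)\ge\|x\|-r$.

The gradient of $g(t,\cdot)$ is a weighted mean of the vectors $\nabla\omega_r(x-S_tz)$, which have norm at most $1$. Its Hessian is the corresponding mean of the Hessians, minus $\eta^{-1}$ times the covariance of these vectors. It therefore lies between $-\eta^{-1}I$ and $r^{-1}I$, and (B2) follows.

Finally, let $x\in D_r$. Nonexpansiveness gives $g(t+h,S_hx)\le g(t,x)$, so
$$T\big(\Psi(S_hx)-\Psi(x)\big)\le\int_0^hg(t,S_hx)\,dt-\int_T^{T+h}g(t,S_hx)\,dt.$$
Dividing by $h$ and letting $h\downarrow0$, we obtain $T\langle\nabla\Psi(x),A^\circ x\rangle\ge\|x\|-4r$. This proves (B3). △

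A polynomial dependence on $n$ is unavoidable, already for ordinary differential equations.

**Theorem 5.2.** *There is an absolute constant $\kappa$ with the following property. For every sufficiently large $n$, there is a Lipschitz monotone map $A:\mathbb R^n\to\mathbb R^n$, with $A\theta=\theta$ and $\|S_1y\|\le\|y\|/2$ for all $y$, such that every Lyapunov pair $(V,W)$ with respect to $\overline B$ with $V:\mathbb R^n\to[0,\infty)$ convex satisfies*
$$\inf_{\Gamma_{1/2}}W\le\kappa\Big(\frac{\log n}n\Big)^{1/10}\sup_{\overline B}V.$$

*Proof.* Let $N\ge4$ be an integer and put $\delta:=1/N$.

**Step 1: the map $Q$.** Consider the rooted tree of depth $N^2$ in which every vertex other than a leaf has $N^2$ children. It has at most $2N^{2N^2}$ vertices. Write $\nu(j)$ for the parent of $j$.

Let $d:=\lceil10N^6\log N\rceil$ and $E:=\mathbb R^d$. There are unit vectors $e_j\in E$, indexed by the vertices, with
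$$|\langle e_j,e_l\rangle|\le\delta^2\qquad\text{for }j\ne l.$$
Indeed, choose them independently and uniformly in $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the probability of failure is at most $4N^{4N^2}e^{-d\delta^4/2}<1$.

For $\lambda\ge0$ and $j$ different from the root, set $Q(\lambda e_j):=(1-\delta^2)\lambda e_{\nu(j)}$. If $j\ne l$ and $\lambda,\mu\ge0$, then
$$\|Q(\lambda e_j)-Q(\mu e_l)\|^2\le(1-\delta^2)^2(1+\delta^2)(\lambda^2+\mu^2)\le(1-\delta^2)(\lambda^2+\mu^2)\le\|\lambda e_j-\mu e_l\|^2.$$
So $Q$ is nonexpansive on the union of these rays. By Kirszbraun's theorem it has a nonexpansive extension to $E$. Let $F$ be the map of Lemma 4.1.

**Step 2: the flow.** Put $J:=N^4$. On $(E\times E)^J$ define
$$\Theta(x_1,\dots,x_J):=(x_2,\dots,x_J,Fx_1),\qquad A_0:=NJ(I-\Theta).$$
The map $\Theta$ is nonexpansive, so $A_0$ is Lipschitz and monotone. In Steps 2 and 3, $S$ denotes the semigroup of $A_0$. The map $\Theta^J$ applies $F$ to every coordinate, and (T4) gives
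$$\|S_{i\delta}x-\Theta^{iJ}x\|\le\sqrt{iJ}\,\|x-\Theta x\|.\tag{19}$$

Since $\|\Theta x\|\le\|x\|$, we have $2\langle A_0x,x\rangle\ge NJ\|x-\Theta x\|^2$. Hence for each $y$ there is $t_0\le64$ such that $z:=S_{t_0}y$ satisfies $\|z-\Theta z\|^2\le\|y\|^2/(64NJ)$. Using (9) and (19) with $i=4N$, we obtain
$$\|S_{68}y\|\le\|S_4z\|\le\big(\sqrt3e^{-2}+\tfrac14\big)\|y\|\le\|y\|/2.\tag{20}$$

**Step 3: averaging over children.** Let $\phi_i:=\sqrt{2/J}\,\sin((i-1)\pi/J)$ and $[\zeta]:=(\phi_1\zeta,\dots,\phi_J\zeta)$. Then $\|[\zeta]\|=\|\zeta\|$. As $\phi_1=\phi_{J+1}=0$, we also have $\|[\zeta]-\Theta[\zeta]\|\le5\|\zeta\|/J$.

Put $\xi_j:=\frac12[(e_j,\theta)]$ and $\alpha':=(1-\delta^2)\alpha\in[1-\frac32\delta^2,1]$. By (10) and (19), for $j$ different from the root,
$$\big\|S_\delta\xi_j-\alpha'\xi_{\nu(j)}-\tfrac\gamma2[(\theta,e_j)]\big\|\le\tfrac52\delta^2.\tag{21}$$
In particular, $\|S_\delta\xi_j\|\ge\frac12-\frac{13}4\delta^2\ge\frac14$, so $S_t\xi_j\in\Gamma_{1/2}$ for $0\le t\le\delta$.

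Let $l$ be a vertex other than a leaf. The mean of the vectors $e_j$ over the children of $l$ has squared norm at most $N^{-2}+\delta^2=2\delta^2$. By (21), the mean of the corresponding points $S_\delta\xi_j$ lies within
$$\big(\tfrac52+\tfrac34+\tfrac{\sqrt2}2\big)\delta^2\le4\delta^2$$
of $\xi_l$.

Let $(V,W)$ be a Lyapunov pair for $A_0$ with respect to $\overline B$, with $V\ge0$ finite and convex. Put $\bar V:=\sup_{\overline B}V$. By convexity, $V$ is $2\bar V$-Lipschitz on $\overline B_{1/2}$. Jensen's inequality and (2) give
$$V(\xi_l)\le\max_{\nu(j)=l}V(\xi_j)-\delta\inf_{\Gamma_{1/2}}W+8\delta^2\bar V.$$
Iterating over the $N^2$ levels and using $V\ge0$ at the root, we find
$$\inf_{\Gamma_{1/2}}W\le9\bar V/N.\tag{22}$$

**Step 4: conclusion.** The dimension used is $2dJ\le22N^{10}\log N$. For large $n$, take $N:=\lfloor(n/(22\log n))^{1/10}\rfloor$, so that $2dJ\le n$. Let $A$ act as $68A_0$ on the first $2dJ$ coordinates and as the identity on the others. By (20), its flow halves norms in unit time. If $(V,W)$ is a pair for $A$, then $(V,W/68)$ restricts to a pair for $A_0$. The conclusion follows from (22). △

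**Corollary 5.1.** *Let $c(n)$ be the supremum of the numbers $c$ with the following property: for every maximally monotone operator on $\mathbb R^n$ that is stable of order $2$ with constant $1$, there is a convex $V$ with $\|\cdot\|^2\le V\le2\|\cdot\|^2$ such that $(V,c\|\cdot\|^2)$ is a Lyapunov pair with respect to $C_1$. There are absolute constants $c_1,c_2>0$ such that, for all large $n$,*
$$\frac{c_1}n\le c(n)\le c_2\Big(\frac{\log n}n\Big)^{1/10}.$$

*Proof.* Apply Theorems 5.1 and 5.2. △

The exact order of $c(n)$ remains open.
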